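# Lower Bounds on the Runtime of Exact Multinomial Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known algorithms for exact multinomial tests with $n$ trials and $m$ categories have runtimes whose exponent in $n$ is linear in $m$. This work asks whether this is necessary for the test statistics used in practice, and shows that it very nearly is. Under the exponential time hypothesis, the exponent for the probability mass test and the log-likelihood ratio test is at least of order $m/7^{\log^* m}$, where $\log^*$ is the iterated logarithm. Under the randomized version of the hypothesis, the exponent for Pearson's chi-square test is at least of order $m/\log m$.

In particular, none of the three exact $p$-values can be computed in time $2^{\mathcal O(m)}$ times a polynomial in $n$. The bounds hold already for nearly uniform null hypotheses and $p$-values above $0.99$.

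## 1 Introduction

An exact multinomial $p$-value is a sum over a sample space of $\mathcal O(n^{m-1})$ points, and much of this sum can be avoided. Bejerano et al. (2004) prune it by branch and bound. Resin (2023) enumerates only a ball containing the relevant acceptance region, which takes $\mathcal O(n^{(m-1)/2})$ operations for $p$-values above a fixed threshold. Abraham (2026) lowers the cost to $\mathcal O(n^{\lceil m/2\rceil/2}\log n)$ by meeting in the middle. All these methods are limited to few categories. Polynomial runtimes are achieved by discretizing the test statistic (Rahmann, 2003; Keich and Nagarajan, 2006), but the resulting $p$-values are no longer strictly exact.

This raises the question of whether the limitation lies in the methods or in the tests. The closest earlier result is due to Abraham (2026). For even $m$ and statistics $\sum_j g_j(x_j)$ with general summands, he shows that the exponent of meeting in the middle is optimal under the $k$-SUM hypothesis. This does not cover the usual statistics, whose summands are fixed up to a single parameter $\pi_j$. Indeed, he obtains a smaller exponent for them when $m=5$. A reduction from the knapsack problem with counts $0$ and $1$ would not settle the question either. It stores one bit per category, and so it leaves room for a runtime of $2^{\mathcal O(m)}$ times a polynomial in $n$.

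In this work, nearly optimal lower bounds are proven for the three statistics studied by Resin (2023). The key observation is that many samples are tied under the uniform null hypothesis, and that a slight perturbation of the null breaks these ties according to any prescribed system of equations. The results and this observation are stated in Section 2.

For the probability mass and log-likelihood ratio statistics, suitable samples are tied only with their own permutations. This restricts each count to a list of values, and a category can then store almost $\log n$ bits, as shown in Section 3. Pearson's statistic has too many ties for this argument. In Section 4, the relevant ones are singled out by the power of two dividing their multinomial coefficients.

Several tools are borrowed. Packing many Boolean variables into one is common in lower bounds of this type (Marx, 2010; Lokshtanov et al., 2018), and Knop et al. (2020) treat the related case of integer programs with few constraints. Curticapean et al. (2025) use the routing networks of Beneš (1964) for such bounds. A recursion losing a constant factor at each of $\log^*$ levels appears in Fürer (2009). Andrews et al. (2006) distinguish multinomial coefficients by their prime factors. Section 4 uses the masking relation of Jones and Matiyasevich (1984) and Büchi's device of taking second differences of squares (see Vojta, 2000).

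## 2 A Brief Review on Exact $p$-Values and Their Cost

Let $\Omega_{m,n}=\{x\in\mathbb N_0^m\mid x_1+\dots+x_m=n\}$. Under the null hypothesis $\pi$, the sample $X$ has the probability mass function
$$f_{n,\pi}(x)=\binom nx\prod_j\pi_j^{x_j},\qquad \binom nx=\frac{n!}{x_1!\cdots x_m!}.$$
The $p$-value of $x$ for a statistic $T$ is $p_T(x,\pi)=\mathbb P_\pi(T(X,\pi)\ge T(x,\pi))$. The chi-square and log-likelihood ratio statistics are
$$T^{\chi^2}(x,\pi)=\sum_j\frac{x_j^2}{n\pi_j}-n,\qquad T^G(x,\pi)=2\sum_jx_j\log\frac{x_j}{n\pi_j}.$$
The probability mass statistic $T^{\mathbb P}(x,\pi)$ equals $-2\log f_{n,\pi}(x)$ up to a term not depending on $x$.

An input consists of $x$ and a positive rational vector $\pi$ of bit length $\ell$. Runtimes are measured in bit operations. The three $p$-values are rational numbers, and full enumeration computes them in time $\binom{n+m-1}{m-1}(n+\ell)^{\mathcal O(1)}$.

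### 2.1 Lower bounds

A *formula* is a conjunction of $N$ clauses, each consisting of three literals, not necessarily distinct. The *exponential time hypothesis* (ETH) states that satisfiability of such formulas cannot be decided in time subexponential in the number of variables (Impagliazzo and Paturi, 2001). By the sparsification lemma (Impagliazzo et al., 2001), it implies the following.

**(H1)** For some $c_0>0$, no algorithm decides satisfiability in time $\mathcal O(2^{c_0N})$.

The *randomized ETH* makes the same statement for randomized algorithms. By the isolation lemma of Calabro et al. (2008), followed by sparsification, it implies the following.

**(H2)** For some $c_0>0$, no algorithm distinguishes formulas with exactly one satisfying assignment from unsatisfiable formulas in time $\mathcal O(2^{c_0N})$.

Let $\log^*m$ be the number of times $\log_2$ has to be applied to $m$ to reach a value of at most $1$. The factor $7^{\log^*m}$ grows more slowly than every fixed iterate of the logarithm.

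**Theorem 1.** *Assume the ETH, and let $T\in\{T^{\mathbb P},T^G\}$. There exists $\delta>0$ such that, whatever the constant $C$, no algorithm computes $p_T(x,\pi)$ up to an absolute error of $n^{-2m}$ in time*
$$\mathcal O\big(n^{\delta m/7^{\log^*m}}(n+\ell)^C\big).$$
*This remains true for inputs with $m\le n\le m^8$, $\max_j|\pi_j-\frac1m|\le m^{-n}$ and $p_T(x,\pi)\ge0.99$.*

**Theorem 2.** *Assume the randomized ETH, and let $T=T^{\chi^2}$. For every $C\in\mathbb N$, there exists $\delta>0$ such that no algorithm computes the rational number $p_T(x,\pi)$ in time*
$$\mathcal O\big(2^{m^C}n^{\delta m/\log m}(n+\ell)^C\big).$$
*This remains true for inputs with $\max_j|\pi_j-\frac1m|\le m^{-n}$ and $p_T(x,\pi)\ge0.99$.*

The theorems are proven in Sections 3 and 4, respectively. Throughout, $N$ is assumed to be sufficiently large.

### 2.2 Counting ties with two $p$-values

Associate two functions with each statistic:

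| $T$ | $\varphi(t)$ | $\psi(t)$ |
|---|---|---|
| $T^{\mathbb P}$ | $\log t!$ | $t$ |
| $T^G$ | $t\log t$ | $t$ |
| $T^{\chi^2}$ | $t^2$ | $t^2$ |

Write $\Phi(x)=\sum_j\varphi(x_j)$ and $\psi(x)=(\psi(x_j))_{j=1}^m$. Under the uniform null distribution $\mathbb P_0$, the statistic $T$ orders samples by $\Phi$.

**Lemma 3.** *Let $n\ge m\ge2$ and $x^*\in\Omega_{m,n}$, and let $\Lambda$ be an integer matrix with $m$ columns. Define*
$$E=\{x\in\Omega_{m,n}\mid\Phi(x)=\Phi(x^*),\ \Lambda\psi(x)=\Lambda\psi(x^*)\},\qquad W=\sum_{x\in E}\operatorname{sgn}(x_1-x_1^*)\binom nx.$$
*In time polynomial in $n$ and the bit length of $\Lambda$, one can compute null hypotheses $\pi^+,\pi^-$ with $\max_j|\pi_j^\pm-\frac1m|\le m^{-n}$ such that*

a) $\big|m^n\big(p_T(x^*,\pi^+)-p_T(x^*,\pi^-)\big)-W\big|\le\frac14$,

b) $p_T(x^*,\pi^\pm)\ge\mathbb P_0(\Phi(X)>\Phi(x^*))-m^{-n}$.

*Proof.* See Appendix A. ∎

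## 3 The Probability Mass and Log-Likelihood Ratio Tests

### 3.1 Packing a formula into few unknowns

The first step replaces a formula by a linear system whose unknowns are restricted to short lists. The following proposition is proven at the end of this subsection.

**Proposition 4.** *Given a formula with $N$ clauses, one can compute in polynomial time an integer system $Ay=d$ in $K$ unknowns and lists $S_1,\dots,S_K\subseteq\{1,\dots,R\}$ with the following properties.*

a) *$N/\log N\le K=\mathcal O(7^{\log^*N}N/\log N)$ and $R\le N^{1/4}$.*

b) *Any two lists are equal or lie in disjoint intervals.*

c) *The formula is satisfiable if and only if the system has a solution with $y_j\in S_j$ for all $j$.*

Each unknown will hold many bits, and the difficulty lies in comparing bits held by different unknowns. Consider arrays $b\in\{0,1\}^{k\times L}$ with rows $b_1,\dots,b_k$. A *shuffle* $\sigma$ permutes the entries within each column, using a separate permutation for every column.

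Call a triple $(L,B,r)$ *feasible* if there are an injective map $e\colon\{0,1\}^L\to\{0,\dots,2^B-1\}$ and sets $Z_1,\dots,Z_r\subseteq\{0,\dots,2^B-1\}$ with the following property. For every $k$ and every shuffle $\sigma$, there is a system of $k$ homogeneous linear equations in unknowns $u_j,u_j',z_{hj}$ ($j\le k$, $h\le r$) such that

- in each equation, the coefficients are integers whose absolute values sum to at most $2^B$, and
- for $u_j=e(b_j)$ and $u_j'=e(b_j')$, the system has a solution with all $z_{hj}\in Z_h$ if and only if $b'=\sigma b$.

The triple $(1,1,0)$ is feasible by means of the equations $u'_{\sigma(j)}-u_j=0$.

**Lemma 5.** *If $(L,B,r)$ is feasible and $1\le g\le2^B$, then $(gL,6gB,r+1)$ is feasible.*

*Proof.* By Chebyshev's estimates, the interval $(4^B,8^B]$ contains at least $2^B$ primes. Choose $g$ of them, $P_1,\dots,P_g$, and let $M$ be their product.

Cut each row of length $gL$ into $g$ pieces of length $L$. Encode the row by the number in $\{0,\dots,M-1\}$ that is congruent modulo $P_i$ to the code of its $i$-th piece, for every $i$. For $h\le r$, replace $Z_h$ by the set of numbers in $\{0,\dots,M-1\}$ all of whose residues modulo $P_1,\dots,P_g$ lie in $Z_h$.

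A shuffle of the $gL$ columns consists of $g$ shuffles of $L$ columns, and each of these has its own system. At admissible values, the left-hand sides in the $i$-th system are less than $4^B<P_i$ in absolute value. Hence, these equations are equivalent to congruences modulo $P_i$, and the congruences can be written in the new unknowns.

For each $j$, merge the $j$-th congruences of the $g$ systems into one congruence modulo $M$ by applying the Chinese remainder theorem to the coefficients. The merged coefficients are taken in $\{0,\dots,M-1\}$, and at most $g2^B\le4^B$ of them are nonzero. The merged congruence holds if and only if its left-hand side equals $Mz_{r+1,j}$ for some
$$z_{r+1,j}\in Z_{r+1}:=\{0,\dots,4^BM-1\}.$$
This yields $k$ equations. All admissible values and all sums of absolute coefficients are less than or equal to $(4^B+1)M<2^{2B+1+3gB}\le2^{6gB}$. ∎

The construction takes time polynomial in $k$ and the final value of $2^B$.

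*Proof of Proposition 4.* Let $\beta=\lfloor\frac1{20}\log_2N\rfloor$. Starting from $(1,1,0)$, apply Lemma 5 with $g=\min\{2^B,\lfloor\beta/(6B)\rfloor\}$ as long as this number is at least $2$. Every step except possibly the last has $g=2^B$. The result is a feasible triple with
$$\beta/12<B\le\beta,\qquad L=B/6^r,\qquad r\le\log^*\beta+1.$$

Distribute the clauses over the $k=\lceil N/\lfloor L/3\rfloor\rceil$ rows of an array $b$, using three entries per clause for the values of its variables. Let $\rho$ be a permutation of the $kL$ positions with one cycle for each variable, consisting of its occurrences, and with all unused positions fixed. The formula is satisfiable if and only if there is a $\rho$-invariant array in which every row satisfies its clauses.

Next, $\rho$ is split into three stages. For each position, draw an edge from its column to the column of its image. This gives a $k$-regular bipartite multigraph with $L$ vertices on each side. Repeatedly choose a perfect matching, and remove as many copies of it as possible. Every round exhausts a pair of vertices. Hence, the edges are partitioned into perfect matchings $\tau_1,\dots,\tau_k$, which give at most $L^2$ distinct permutations of the columns.

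If $\rho(j,i)=(j',i')$ and the edge of this position belongs to $\tau_t$, route it as
$$(j,i)\to(t,i)\to(t,i')\to(j',i').$$
The first and last stages are shuffles $\sigma'$ and $\sigma''$, while the middle stage applies $\tau_t$ within row $t$. Thus, $b$ is $\rho$-invariant if and only if there are arrays $b',b''$ with
$$b'=\sigma'b,\qquad b_t''=\tau_tb_t'\quad(t\le k),\qquad b=\sigma''b''.$$

Introduce unknowns $u_t,u_t',u_t''$ for the codes of the rows of the three arrays. The list of $u_t$ consists of the codes of the rows that satisfy the clauses placed in row $t$. The list of $u_t'$ and $u_t''$ is the image of $e$. The two shuffles are expressed by feasibility, using $2rk$ further unknowns. The middle stage is expressed by the equations $v_t=u_t'+2^Bu_t''$, where $v_t$ has the list
$$\{e(a)+2^Be(\tau_ta)\mid a\in\{0,1\}^L\}.$$

This proves c) with $K=(4+2r)k=\mathcal O(r6^rN/\log N)$ and $K\ge N/\log N$. A list of the first kind depends only on the signs of the literals in its row. So there are at most $9^{L/3}+1+r+L^2\le2^{3\beta}$ distinct lists, each contained in $[0,2^{2\beta})$. Translating them to disjoint intervals, and adjusting the right-hand side accordingly, yields a) and b) with $R=2^{5\beta}$. ∎

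### 3.2 Samples that are tied only with their permutations

Let $T\in\{T^{\mathbb P},T^G\}$. Call an integer $z$ *good* if each of $z$ and $z+1$ has a prime factor greater than $2N^3$.

**Lemma 6.** *Let $m\le N$, and let $\mu\in[N^6,2N^6]$ be an integer. Suppose that all entries of $x^*\in\Omega_{m,n}$ are good and lie in $[\mu-N,\mu+2N]$. Then the following holds for all $x\in\Omega_{m,n}$.*

a) *If $\Phi(x)\le\Phi(x^*)$, then $|x_j-\mu|<N^2$ for all $j$.*

b) *If $\Phi(x)=\Phi(x^*)$, then $x$ is a permutation of $x^*$.*

*Proof.* a) For both statistics, the second difference of $\varphi$ at $v\ge1$ lies in $[\frac1{2v},\frac2v]$. Therefore,
$$G(t)=\varphi(\mu+t)-\varphi(\mu)-t\big(\varphi(\mu)-\varphi(\mu-1)\big)$$
is convex and nonnegative on the integers $t\ge-\mu$, and
$$\frac{t(t+1)}{6\mu}\le G(t)\le\frac{2t(t+1)}\mu\qquad\text{for }|t|\le\mu/2.$$
Since $x$ and $x^*$ have the same sum,
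$$\sum_jG(x_j-\mu)\le\sum_jG(x_j^*-\mu)\le9N^3/\mu<G(\pm N^2).$$
The claim follows by convexity.

b) Let $z$ be an entry of $x^*$, and let $P>2N^3$ be a prime dividing $z$. Then $z$ is the only multiple of $P$ within distance $N^2$ of $\mu$.

For $T^G$, the integers $\prod_jx_j^{x_j}$ and $\prod_j(x_j^*)^{x_j^*}$ are equal. By a), comparing the exponents of $P$ shows that $z$ occurs equally often in $x$ and $x^*$.

For $T^{\mathbb P}$, the integers $\prod_jx_j!$ and $\prod_jx_j^*!$ are equal. On the range given by a), the exponent of $P$ in $t!$ changes only at $t=z$. Hence, $x$ and $x^*$ have equally many entries that are at least $z$. A large prime factor of $z+1$ gives the same for $z+1$. Again, $z$ occurs equally often in both samples.

In either case, this accounts for all $m$ entries of $x$. ∎

### 3.3 Proof of Theorem 1

Given a formula, take the system $Ay=d$ from Proposition 4, and set $m=K+2\le N$.

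*Moving the lists to good numbers.* An integer in $(N^6,2N^6+1]$ has at most one prime factor greater than $2N^3$. By Mertens' theorem, the proportion of integers in this interval with such a factor is at least
$$\sum_{2N^3<P\le N^6}\frac1P-o(1)=\log2-o(1).$$
Since $2\log2-1>\frac13$, some block of $N$ consecutive integers in $(N^6,2N^6]$ contains at least $N/3$ good numbers. Let $z_-<z_+$ be the two smallest of them, and set $\mu=z_+$.

For fixed $y\in\{1,\dots,R\}$ and uniformly random $s\in\{0,\dots,N\}$, the number $\mu+s+y$ is good with probability at least $\frac14$. Draw $q=\lceil5\log N\rceil$ independent shifts $s_1,\dots,s_q$. Consider the event that they are pairwise more than $R$ apart and that every $y\in\{1,\dots,R\}$ has an index $t(y)$ for which $\mu+s_{t(y)}+y$ is good. This event fails with probability at most
$$q^2(2R+1)/N+R(3/4)^q<1.$$
So suitable shifts exist. They and the block are found by exhaustive search in time $2^{\mathcal O(\log^2N)}$.

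Now run through all choices of $(t_1,\dots,t_K)\in\{1,\dots,q\}^K$. For each choice, substitute $z_j=\mu+s_{t_j}+y_j$, and keep only the values $y_j\in S_j$ with $t(y_j)=t_j$. Discard the choice if a list becomes empty. This gives a system $Az=d'$ whose lists consist of good numbers in $(\mu,\mu+2N]$. The original system is solvable if and only if one of the new systems is.

Unknowns with the same new list form a *class*. The lists of different classes lie in disjoint intervals, and together they contain at most $R$ numbers.

*Choosing the observation.* Run through all ways of prescribing, for every class, the multiset of values that its unknowns take from their list. There are at most $(K+1)^R$ ways. For each of them, fix an assignment $z^*$ with these multisets, and let
$$x^*=(z_-,z_+,z_1^*,\dots,z_K^*).$$
The first two categories are treated as an additional class. Write a general sample with the same total $n$ as $x=(x_1,x_2,z)$. Let $\Lambda x=\Lambda x^*$ express that $x$ and $x^*$ have the same sum over each class and that
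$$(z_+-z_-)A(z-z^*)+(x_1-z_-)(Az^*-d')=0.\tag{1}$$

Let $x\in E$. By Lemma 6, $x$ is a permutation of $x^*$. The lowest class attains the smallest possible sum, so it receives the same multiset as in $x^*$. By induction, the same holds for every class.

In particular, $x_1\in\{z_-,z_+\}$. Samples with $x_1=z_-$ do not contribute to $W$, and for $x_1=z_+$, equation (1) reads $Az=d'$. Conversely, each solution $z$ with the prescribed multisets gives a sample $(z_+,z_-,z)\in E$. Therefore,
$$W=\binom n{x^*}\cdot\#\{\text{solutions of }Az=d'\text{ with the prescribed multisets}\}.$$

*Reading off the answer.* Under the uniform null, the standard bound for the probability of a type (Cover and Thomas, 2006, Theorem 11.1.4) gives
$$m^{-n}\binom n{x^*}\ge(n+1)^{-m}e^{-T^G(x^*)/2}\ge\tfrac12(n+1)^{-m},$$
because $T^G(x^*)\le2T^{\chi^2}(x^*)=\mathcal O(N^{-3})$. By Lemma 3 a), the two $p$-values, each computed up to an error of $n^{-2m}$, decide whether $W>0$. The formula is satisfiable if and only if this happens for at least one of the choices above.

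*Size of the inputs.* Since $n\le3mN^6$ and $m\ge N/\log N$, one has $m\le n\le m^8$. Moreover, $\ell$ is polynomial in $N$. The binomial variable $X_1$ has variance of order $N^6$, so Lemma 6 a) yields
$$\mathbb P_0(\Phi(X)\le\Phi(x^*))\le\mathbb P_0(|X_1-\mu|<N^2)=\mathcal O(1/N).$$
By Lemma 3 b), all $p$-values exceed $0.99$.

The number of $p$-values needed is at most $2q^K(K+1)^R=2^{o(N)}$. Furthermore, $\log^*m\ge\log^*N-1$, and thus $m\log n/7^{\log^*m}=\mathcal O(N)$ with an absolute constant. An algorithm as in the theorem would decide satisfiability in time $2^{\mathcal O(\delta N)+o(N)}$. For small $\delta$, this contradicts (H1). ∎

## 4 Pearson's Chi-Square Test

A tie for Pearson's statistic under the uniform null fixes only the sum of the squared counts, and so Lemma 6 has no analog. Instead, the restrictions on the unknowns are imposed through the weights $\binom nx$ in Lemma 3.

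### 4.1 Unknowns restricted by masks

Write $y\sqsubseteq a$ if $y\ge0$ and every binary digit of $y$ is at most the corresponding digit of the *mask* $a$. Let $s(t)$ denote the sum of the binary digits of $t$. For $0\le y\le a$,
$$s(y)+s(a-y)\ge s(a),\quad\text{with equality if and only if }y\sqsubseteq a,\tag{2}$$
since every carry in the addition of $y$ and $a-y$ lowers the digit sum. By Legendre's formula, the exponent of $2$ in $\binom nx$ is
$$\sum_js(x_j)-s(n).\tag{3}$$

**Proposition 7.** *Given a formula with $N$ clauses and an integer $1\le w\le N$, one can compute in polynomial time an integer system $Ay=d$ in $K$ unknowns and masks $0\le a_j<2^w$ with the following properties.*

a) *$N/w\le K=\mathcal O((N/w)\log N)$.*

b) *The number of solutions with $y_j\sqsubseteq a_j$ for all $j$ equals the number of satisfying assignments.*

*Proof.* See Appendix B. ∎

### 4.2 Proof of Theorem 2

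Apply Proposition 7 with $w=\lceil N^{1-1/(2C)}\rceil$. Add an unknown $y_0$ with mask $a_0=1$, which does not occur in $Ay=d$. Set $H=2^w$, $\mu=H^6$ and $m=6(K+1)$.

*Choosing the observation.* For an integer vector $y$, let $x(y)$ have the entries
$$x_{j,i}=\mu+iH+y_j,\qquad x'_{j,i}=\mu+iH+a_j-y_j\qquad(0\le j\le K,\ i=0,1,2),$$
with $x_{0,0}$ as the first category. The total $n$ does not depend on $y$. Up to an additive constant, $\Phi(x(y))$ equals $3Q(y)$, where
$$Q(y)=\sum_{j=0}^K\big(y_j^2+(a_j-y_j)^2\big).$$
Fix $y^*$ with $y_0^*=0$ and $0\le y_j^*\le a_j$, and let $x^*=x(y^*)$.

For a general sample $x$, indexed in the same way, put $D_j=x_{j,2}^2-x_{j,0}^2$, and define $D_j'$ likewise from the primed entries. Let $\Lambda\psi(x)$ consist of the following linear combinations of squared counts:

(i) $x_{j,0}^2-2x_{j,1}^2+x_{j,2}^2$ for each $j$, and the same expression in the primed entries,

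(ii) $D_j+D_j'$ for each $j$,

(iii) $\sum_{j\ge1}A_{hj}D_j+(Ay^*-d)_hD_0$ for each row $h$ of $A$.

*Determining the ties.* If $x\in\Omega_{m,n}$ and $\Phi(x)\le\Phi(x^*)$, then the squared deviations of the entries from $\mu$ sum to at most $9mH^2\le H^4$. So every entry is within $H^2$ of $\mu$. As in Section 3.3, Lemma 3 b) shows that the $p$-values are $1-\mathcal O(1/H)$.

Let $x\in E$, and write one of its triples as $\mu+t_0,\mu+t_1,\mu+t_2$. Condition (i) states that
$$2\mu(t_0-2t_1+t_2)+(t_0^2-2t_1^2+t_2^2-2H^2)=0.$$
The second bracket is less than $2\mu$ in absolute value, and so both brackets vanish. Hence, each triple is an arithmetic progression with difference $\pm H$.

Condition (ii) now reads
$$\pm4Hx_{j,1}\pm4Hx'_{j,1}=4H(2\mu+2H+a_j),$$
where the signs are those of the two differences. This forces both signs to be positive, and thus $x=x(y)$ for an integer vector $y$. Since then $D_j=4H(\mu+H+y_j)$, condition (iii) becomes
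$$A(y-y^*)+y_0(Ay^*-d)=0.\tag{4}$$
The converse is immediate. So $E$ consists of the samples $x(y)$ with $Q(y)=Q(y^*)$ that satisfy (4). Samples with $y_0=0$ do not contribute to $W$, and for $y_0=1$, equation (4) reads $Ay=d$.

*Reading off the answer.* Consider the six entries of a sample in $E$ that belong to the index $j$.

- If $0\le y_j\le a_j$, their digit sums add up to $10+3\big(s(y_j)+s(a_j-y_j)\big)$.
- Otherwise, one of them lies in $[\mu-H^2,\mu)$, and its digit sum alone is at least $4w>10+3s(a_j)$.

By (2) and (3), the exponent of $2$ in $\binom n{x(y)}$ is therefore at least
$$\nu=\sum_{j=0}^K\big(10+3s(a_j)\big)-s(n),$$
with equality if and only if $y_j\sqsubseteq a_j$ for all $j$. Consequently,
$$2^{-\nu}W\equiv\#\{y\mid y_0=1,\ y_j\sqsubseteq a_j\text{ for all }j,\ Ay=d,\ Q(y)=Q(y^*)\}\pmod2.$$
By Lemma 3 a), the integer $W$ is obtained from two exact $p$-values by rounding.

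The function $Q$ takes $2^{\mathcal O(w)}$ values on the box $0\le y_j\le a_j$, and it does not distinguish $y_0=0$ from $y_0=1$. Dynamic programming over $j$ finds one vector $y^*$ for each value in time $2^{\mathcal O(w)}$. If the formula is unsatisfiable, then $2^{-\nu}W$ is even for each of these vectors. If it has exactly one satisfying assignment, then $2^{-\nu}W$ is odd for one of them.

*Size of the inputs.* Both $n$ and $\ell$ are $2^{\mathcal O(w)}=2^{o(N)}$. Furthermore, $m^C=o(N)$ and $\log m\ge(\log N)/(2C)$, so that $m\log n/\log m=\mathcal O(CN)$. An algorithm as in the theorem would distinguish the two cases in time $2^{\mathcal O(\delta CN)+o(N)}$. For small $\delta$, this contradicts (H2). ∎

## 5 Concluding Remarks

It was shown that the growth of the exponent with the number of categories is a property of the exact tests themselves. Under the stated hypotheses, the exponents of all known algorithms are optimal up to a factor of $\mathcal O(7^{\log^*m})$ for the probability mass and log-likelihood ratio tests, and up to a factor of $\mathcal O(\log m)$ for Pearson's test. Whether these factors can be removed remains open.

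In both proofs, $m$ grows along with $n$. Hence, no lower bound is obtained for an individual small value of $m$, and a runtime of $F(m)$ times a polynomial in $n+\ell$ is not excluded for a sufficiently fast growing function $F$.

The bounds concern strictly exact computation. Theorem 1 requires $\mathcal O(m\log n)$ digits of the $p$-value, which is the precision needed to resolve the contribution of a single typical sample, whereas Theorem 2 uses the exact rational value. Neither restricts Monte Carlo estimates or discretized statistics at a fixed accuracy. The fine structure of the null hypothesis matters as well. For the exactly uniform null, Pearson's $p$-value is found in polynomial time by dynamic programming over the partial sums of the counts and their squares. Theorem 2 shows that this tractability is lost under a perturbation of size $m^{-n}$.

## Appendix A: Proof of Lemma 3

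For $x\in\Omega_{m,n}$, write $\Delta=\psi(x)-\psi(x^*)$, so that $\|\Delta\|_1\le2n^2$ and $|\Delta_1|\le n^2$. Combine the rows of $\Lambda$ with successive powers of an integer greater than $4n^2\max|\Lambda_{hj}|$. This gives $c\in\mathbb Z^m$ such that $c\cdot\Delta=0$ if and only if $\Lambda\Delta=0$.

Let $c^\pm$ be obtained from $c$ by adding $\pm1/(2n^2)$ to the first entry. Set
$$\gamma=1+\|c\|_\infty,\qquad\varepsilon=(2mn)^{-4n},\qquad\eta=\varepsilon/\gamma^2,$$
and let $\pi_j^\pm$ be proportional to $1/(1+\eta c_j^\pm)$. Then $|m\pi_j^\pm-1|\le3\varepsilon$. In particular, the distribution of $X$ under $\pi^\pm$ is within total variation distance $\frac32n\varepsilon\le m^{-n}/8$ of $\mathbb P_0$.

Up to a positive factor, the difference $T(x,\pi^\pm)-T(x^*,\pi^\pm)$ equals
$$\Phi(x)-\Phi(x^*)+\sum_j\kappa(\eta c_j^\pm)\Delta_j,\tag{5}$$
where $\kappa(t)=t$ for $T^{\chi^2}$ and $\kappa(t)=\log(1+t)$ otherwise. If $x_1=x_1^*$, then (5) is the same for both null hypotheses. In general, (5) equals
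$$\big(\Phi(x)-\Phi(x^*)\big)+\eta\,c\cdot\Delta\pm\frac{\eta\Delta_1}{2n^2}+\xi^\pm,\qquad|\xi^\pm|\le2n\varepsilon\eta<\frac\eta{2n^2}.$$

The first term is either zero or at least $n^{-n}$ in absolute value. Indeed, $\Phi$ is integer-valued for $T^{\chi^2}$, and $e^\Phi$ is a positive integer not exceeding $n^n$ for the other two statistics. The remaining terms together are smaller than $n^{-n}$ in absolute value. Hence, $\Phi(x)>\Phi(x^*)$ implies $T(x,\pi^\pm)>T(x^*,\pi^\pm)$, which proves b).

The second term is either zero or at least $\eta$ in absolute value, in which case it exceeds the last two terms together. If $x_1\ne x_1^*$, the third term exceeds $\xi^\pm$ in absolute value.

It follows that the sets $\{x\mid T(x,\pi^\pm)\ge T(x^*,\pi^\pm)\}$ differ only in the samples $x\in E$ with $x_1\ne x_1^*$. Such a sample belongs to the set for $\pi^+$ alone if $x_1>x_1^*$, and to the set for $\pi^-$ alone if $x_1<x_1^*$. Under $\mathbb P_0$, the probabilities of the two sets therefore differ by $m^{-n}W$. The bound on the total variation distance gives a). ∎

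## Appendix B: Proof of Proposition 7

Choose $r$ with $3N\le2^r<6N$, and consider the positions $0,\dots,2^r-1$. An *array on* a set $I$ of positions is an integer $\sum_{i\in I}b_i8^i$ with $b_i\in\{0,1\}$. Cut the binary expansion of $\sum_{i\in I}8^i$ into blocks $a_0,a_1,\dots$ of $w$ digits. The arrays on $I$ are then precisely the numbers $\sum_jy_j2^{wj}$ with $y_j\sqsubseteq a_j$, and this representation is unique. Each array is thus described by $\lceil3\cdot2^r/w\rceil$ unknowns. It suffices to encode the formula by linear equations between $\mathcal O(\log N)$ arrays.

Let $Y_0$ be an array on $\{0,\dots,3N-1\}$. Position $3i+t$ holds the value of the variable in literal $t\in\{0,1,2\}$ of clause $i\in\{0,\dots,N-1\}$.

*Consistency.* Let $\rho$ be a permutation of the positions with one cycle for each variable, consisting of its occurrences, and with all other positions fixed. By Beneš (1964), $\rho$ is a product of $2r-1$ permutations, computable in polynomial time, the $h$-th of which moves every position by $0$ or $\pm\lambda_h$ for some power of two $\lambda_h$.

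Introduce arrays $U_h,V_h,W_h$ on the positions that the $h$-th factor moves by $0,+\lambda_h,-\lambda_h$, respectively, and an array $Y_h$ on all positions. Require
$$Y_{h-1}=U_h+V_h+W_h,\qquad Y_h=U_h+8^{\lambda_h}V_h+8^{-\lambda_h}W_h,\qquad Y_{2r-1}=Y_0.$$
These equations are solvable if and only if $Y_0$ is $\rho$-invariant, and then the solution is unique.

*Clauses.* For $t=0,1,2$, introduce arrays $F_t$ and $G_t$ on those positions $3i+t$ whose literal is positive and negative, respectively. Let $g_t$ be the array of ones on the positions of $G_t$. Let $S,S'$ be arrays on the positions $3i$ with $i<N$, and let $o$ be the array of ones on these positions. Require
$$Y_0=\sum_t(F_t+G_t),\qquad\sum_t8^{-t}(F_t+g_t-G_t)=o+S+2S'.$$
No carries occur in base $8$. At position $3i$, the left-hand side of the second equation is the number of true literals in clause $i$. The right-hand side represents each of $1,2,3$ in exactly one way, and it does not represent $0$.

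Hence, the solutions correspond bijectively to the satisfying assignments. Clearing denominators gives an integer system of polynomial bit length. ∎
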